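\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,framed,hyperref}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\TV}{\mathrm{TV}}
\DeclareMathOperator{\sign}{sign}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Algorithm}[Theorem]{Algorithm}

\title{Fast classification rates are equivalent to testing for ties}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask when a learner can match the best classifier of a VC class at a rate faster than $n^{-1/2}$. We give a necessary and sufficient condition that applies to every VC class and every family of distributions, with no assumption on the noise or on the Bayes classifier. Call a distribution a \emph{tie} for two classifiers if both are Bayes optimal under it. A rate $n^{-1/2-c}$ that is stable under Hellinger perturbations of size $n^{-1/2}$ is achievable if and only if ties can be ruled out by a statistical test with polynomially many observations. The exact exponent of the rate is that of the hardest two-element subclass.

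We then find, up to logarithmic factors, the minimax rate of misspecified classification under Tsybakov's condition with exponent $\alpha$, when the regression function on $[0,1]^k$ is $\beta$-H\"older with $\beta\le1$. For halfspaces, and for any VC class satisfying a mild nondegeneracy condition, the rate is
\[
n^{-\frac12-\frac{\alpha}{2(\alpha+\kappa)}},\qquad \kappa=\max\Big\{2+\frac{k}{2\beta},\ \frac43+\frac{2k}{3\beta}\Big\}.
\]
It is fast in every dimension and is attained without knowledge of $\alpha$ or $\beta$. Under the same assumptions, no proper learner of halfspaces improves on $n^{-1/2}$.
\end{abstract}

\section{Introduction}

Let $\F$ be a class of $\{-1,1\}$-valued functions of VC dimension $d$, and let $R(f)=\Pr(f(X)\ne Y)$. A learner receives $n$ independent copies of $(X,Y)$ and returns a classifier $\widehat h$. Its performance is measured by the \emph{excess risk}
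\[
\cE(\widehat h)=R(\widehat h)-\inf_{f\in\F}R(f).
\]
Empirical risk minimization (ERM) has excess risk of order $\sqrt{d/n}$, and this is optimal if nothing is known about the distribution \cite{BBL}. Suppose now that the distribution is known to belong to a family $\cP$, which we call the \emph{model}. For which pairs $(\F,\cP)$ is there a \emph{fast rate}, meaning $O(n^{-1/2-c})$ for some $c>0$? We answer this question. The learner may be \emph{improper}, so that $\widehat h$ need not belong to $\F$.

\subsection{Conditions for Fast Rates}

\paragraph{Known results.}
The classical conditions concern the regression function $\eta(x)=\E[Y\mid X=x]$. Massart's condition bounds $|\eta|$ away from zero. Tsybakov's condition requires $\Pr(|\eta(X)|\le t)\le C_0t^\alpha$. Both give fast rates if the Bayes classifier $\sign\eta$ belongs to $\F$ \cite{MT,Tsy,MN}, because they then imply the Bernstein condition \cite{BM}.

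When the Bayes classifier is outside $\F$, the problem is called \emph{misspecified}. Here even deterministic labels need not help \cite{Kaa,BU}. Bousquet and Zhivotovskiy \cite{BZ} found two situations in which improper learners nevertheless achieve $\tilde O(1/n)$. In the first, the learner may abstain at a cost slightly below $1/2$. In the second, Massart's condition holds and $\F$ has finite \emph{diameter}: any two of its members disagree on a bounded number of points. Under Massart's condition alone, finite diameter is also necessary. This leaves out halfspaces and most other classes in use, and it does not tell us which other assumptions would make such classes learnable at a fast rate. Table~\ref{tab} shows where our results fit.

\begin{table}[h]
\centering\small
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|l|l|}
\hline
Model & Class & Rate, up to logarithms\\
\hline
Tsybakov, Bayes rule in $\F$ & VC & $n^{-\frac{1+\alpha}{2+\alpha}}$ \cite{MN}\\
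Massart, any Bayes rule & finite diameter & $n^{-1}$ \cite{BU,BZ}\\
Massart, any Bayes rule & VC, infinite diameter & $n^{-1/2}$ \cite{Kaa,BU}\\
\hline
Tsybakov and H\"older, misspecified & VC, e.g.\ halfspaces & $n^{-\frac12-\frac{\alpha}{2(\alpha+\kappa)}}$ (Theorem~\ref{thm:holder})\\
Arbitrary & VC & fast iff ties are testable (Corollary~\ref{cor:main})\\
\hline
\end{tabular}
\caption{Dependence of the excess risk on $n$. The last two rows are proved here.}
\label{tab}
\end{table}

\paragraph{Ties.}
The standard lower bound of order $n^{-1/2}$ starts from a distribution under which two different members of $\F$ are both Bayes optimal, and then perturbs it slightly. We call such a distribution a \emph{tie}. A margin condition says that the model is far from all ties in total variation. We show that the decisive question is whether the model can be \emph{distinguished from ties using data}. These two properties differ. For example, a random deterministic labeling of a huge set is far from pure noise, but a sample without repeated points cannot reveal this.

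\subsection{Our Approach}
\begin{enumerate}
\item \textbf{One pair of classifiers is enough.} As in \cite{BZ}, the data yield $f,g\in\F$ whose excess risks are about $\sqrt{d\rho/n}$, where $\rho=\Pr(f\ne g)$. It remains to improve by this amount on the rule that tosses a coin between $f$ and $g$.
\item \textbf{A test yields a classifier.} We maintain a forecast of the label under which $f$ and $g$ are tied. A test that rejects this forecast tells us how to lower its logarithmic loss. We then remove the part of the new forecast that contradicts the tie. The loss cannot decrease forever, so at some step the removed part predicts the label.
\item \textbf{A learner yields a test.} We reweight the data slightly in favor of $f$, and then in favor of $g$. A fast learner has to compete with the favored classifier without knowing which one it is. It therefore beats the coin, which is impossible under a tie.
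\item \textbf{Very weak predictions suffice.} Under smoothness, we beat the coin with a histogram that is far too fine to estimate the Bayes rule on $\{f\ne g\}$. The optimal exponents turn out to be those of two-sample testing.
\end{enumerate}

\subsection{Structure of the Paper}
Section~\ref{sec:char} states the characterization and its consequences. Section~\ref{sec:smooth} gives the minimax rate under smoothness. Sections~\ref{sec:proofmain} and~\ref{sec:rest} contain the proofs, and Section~\ref{sec:related} discusses earlier work.

\subsection{Notation and Setup}
Labels take values in $\{-1,1\}$. A randomized classifier is a function $h:\X\to[-1,1]$, which predicts $1$ with probability $(1+h(x))/2$. Its risk is $R_P(h)=(1-\E_P[Yh(X)])/2$. The Bayes risk is $R^*_P$. We drop the index $P$ when it is clear. For $f,g\in\F$ we write
\[
\rho(f,g)=\Pr(f(X)\ne g(X)),\qquad b=\frac{f+g}{2}.
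\]
Thus $b$ tosses a coin where $f$ and $g$ disagree, and $R(b)=(R(f)+R(g))/2$. Empirical versions of $R$ and $\rho$ carry a hat. Throughout, $d\ge1$ bounds the VC dimension of $\F$, and
\[
a=\sqrt{\frac{d\log n}{n}}.
\]
In rates, $\log x$ stands for $\max\{\log x,1\}$. Unless stated otherwise, the constants $c,C$ and those hidden in $\lesssim$ are absolute, and they may change between lines. We make the usual measurability assumptions, which hold when $\F$ is countable.

The Hellinger distance is given by $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. We use the following standard facts, valid for any event $G$:
\begin{equation}\label{eq:hell}
\begin{gathered}
\TV(P^m,Q^m)\le H(P^m,Q^m)\le\sqrt m\,H(P,Q),\qquad \big|\sqrt{P(G)}-\sqrt{Q(G)}\big|\le H(P,Q),\\
\int_G|dP-dQ|\le H(P,Q)\big(\sqrt{P(G)}+\sqrt{Q(G)}\big).
\end{gathered}
\end{equation}
Let $\cP_n$ consist of all distributions within Hellinger distance $n^{-1/2}$ of some member of $\cP$. We study
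\[
M_n(\F,\cP)=\inf_{\widehat h}\ \sup_{P\in\cP_n}\ \E\big[\cE_P(\widehat h)_+\big],
\]
where the infimum is over all learners that use $n$ observations.

As in local asymptotic minimax theory, passing from $\cP$ to $\cP_n$ excludes superefficiency. Some such convention is needed in a statement about all models: a model consisting of a single tie has zero minimax risk, but only because the learner is told the answer. Taking the positive part makes our upper bounds stronger. The characterization also holds without it (Remark~\ref{rem:plain}).

\section{A Characterization of Fast Rates}\label{sec:char}

\begin{Definition}
A distribution $Q$ is a \emph{tie} for $f$ and $g$ if $R_Q(f)=R_Q(g)=R_Q^*$. Equivalently, $\eta_Qf\ge0$ and $\eta_Qg\ge0$ almost surely. For $\mu\in(0,1]$, let $m(\mu)$ be the smallest $m\ge1$ such that for every $f,g\in\F$ there is a test $T_{f,g}:(\X\times\{-1,1\})^m\to[0,1]$ with
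\begin{align*}
\E_{Q^m}T_{f,g}&\le1/3\quad\text{for every tie $Q$ for $f$ and $g$},\\
\E_{P^m}T_{f,g}&\ge2/3\quad\text{for every $P\in\cP$ with $\rho_P(f,g)\ge\mu$}.
\end{align*}
If there is no such $m$, we set $m(\mu)=\infty$.
\end{Definition}

The ties in this definition need not belong to the model. The test is not asked to say which of $f$ and $g$ is better, nor to predict any label. Our main result is the following.

\begin{Theorem}\label{thm:main}
There are absolute constants $c,C>0$ such that the following holds for every class $\F$ of VC dimension at most $d$, every model $\cP$ and every $\mu\in(0,1]$.
\begin{enumerate}
\item[(a)] If $n\ge C\,d\,m(\mu)^2\log n$, then Algorithm~\ref{alg:test} shows that
\[
M_n(\F,\cP)\le C\sqrt{\frac{\mu\,d\log(1/\mu)}{n}}+C\,\frac{d\log n}{n}.
\]
\item[(b)] If $M_n(\F,\cP)\le c\sqrt{\mu/n}$ for some $n\ge1/\mu$, then $m(\mu)\le Cn/\mu$.
\end{enumerate}
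\end{Theorem}

\begin{Corollary}\label{cor:main}
For every VC class $\F$ and every model $\cP$:
\begin{enumerate}
\item $M_n(\F,\cP)=o(n^{-1/2})$ if and only if $m(\mu)<\infty$ for all $\mu>0$. Otherwise $M_n(\F,\cP)=\Theta(n^{-1/2})$.
\item $M_n(\F,\cP)=O(n^{-1/2-\epsilon})$ for some $\epsilon>0$ if and only if $m(\mu)=O(\mu^{-s})$ for some $s<\infty$.
\end{enumerate}
\end{Corollary}

At a qualitative level, the known results are instances of this criterion. In the first two examples, the test builds a classifier and checks on fresh data that it beats $b$, which cannot happen under a tie.
\begin{itemize}
\item \textbf{The Bernstein condition.} If $\rho(f,g)\ge\mu$, then one of $f,g$ has excess risk at least polynomial in $\mu$. Hence ERM beats $b$ once it has polynomially many observations.
\item \textbf{Massart's condition.} If the diameter is finite, a majority vote at each point of $\{f\ne g\}$ beats $b$. If it is infinite, the example of a random deterministic labeling gives $m(1)=\infty$.
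\item \textbf{The reject option.} Give the learner an extra feature $V\in\{-1,1\}$, ignored by $\F$, with $\Pr(V=Y\mid X)\ge1/2+p$. Predicting $V$ amounts to abstaining at cost at most $1/2-p$. Under a tie, $YV$ has mean zero on $\{f\ne g\}$, so $m(\mu)\lesssim1/(p^2\mu)$. In this model the Bayes rule need not be learnable at any uniform rate.
\end{itemize}

In the usual nonparametric models, the Bayes rule can be learned at some polynomial rate, possibly a very slow one. The criterion then becomes an explicit inequality.

\begin{Corollary}\label{cor:explicit}
Consider the condition that, for some $c_1,s>0$,
\begin{equation}\label{eq:pairmargin}
R_P(f)+R_P(g)-2R_P^*\ge c_1\,\rho_P(f,g)^s\qquad\text{for all }P\in\cP\text{ and }f,g\in\F.
\end{equation}
For a VC class $\F$, this condition is necessary for a fast rate of $M_n(\F,\cP)$ in every model. It is sufficient whenever some learner satisfies $\sup_{P\in\cP}(\E R_P(\widehat h)-R_P^*)=O(n^{-\nu})$ for some $\nu>0$.
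\end{Corollary}

\begin{Remark}
The square in Theorem~\ref{thm:main}(a) cannot be removed. Let $\F$ consist of the two constants. Let $\cP$ contain all distributions that put mass $1/m$ on a known point $x_0$ and always label it $1$. Ties are rejected with $O(m)$ observations, for every $\mu$, by looking at the labels of $x_0$. This point lowers the excess risk by at most $1/m$, so the usual two-point bound on the rest of the space gives $M_n\gtrsim n^{-1/2}$ for all $n\le cm^2$.
\end{Remark}

\subsection{An Algorithm Built from a Test}

Our algorithms split the sample into three parts of size $\lfloor n/3\rfloor$. On the first part they compute an ERM $f$ and the set of almost minimizers used in \cite{BZ},
\begin{equation}\label{eq:almost}
\widehat\F=\Big\{g\in\F:\ \widehat R(g)-\widehat R(f)\le2c_0\big(a\sqrt{\widehat\rho(f,g)}+a^2\big)\Big\},
\end{equation}
where $c_0$ is the absolute constant in \eqref{eq:vc} below. They then take $g\in\widehat\F$ that maximizes $\widehat\rho(f,g)$. We call $(f,g)$ the \emph{extreme pair}.

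\begin{framed}
\begin{Algorithm}\label{alg:test}
The input is a sample of size $n$ and tests $T_{f,g}$ that use $m$ observations.
\begin{itemize}
\item On the first part, compute the extreme pair $(f,g)$.
\item On the second part, run the procedure of Lemma~\ref{lem:boost} with the test $T_{f,g}$, independently $\lceil\log_2n\rceil$ times. For every randomized classifier $h$ it produces, add to a list the binary classifiers $\sign(h+1-(2i-1)/n)$, $i=1,\dots,n$.
\item On the third part, find the member of the list with the smallest empirical risk. Return it if it beats $f$ empirically by at least $C_1\sqrt{\log n/n}$, for a suitable absolute constant $C_1$. Otherwise return $f$.
\end{itemize}
\end{Algorithm}
\end{framed}

\subsection{The Exponent Is Determined by Pairs}

Theorem~\ref{thm:main} relates learning and testing up to polynomial factors. The next result loses only logarithms. It shows that in every model the exponent of a VC class is that of its hardest pair.

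\begin{Theorem}\label{thm:pairs}
There are absolute constants $c,C>0$ such that, if $n'=\lfloor cn/(d\log n)\rfloor\ge1$, then
\[
\sup_{f,g\in\F}M_n(\{f,g\},\cP)\ \le\ M_n(\F,\cP)\ \le\ \sup_{f,g\in\F}M_{n'}(\{f,g\},\cP)+C\,\frac{d\log n}{n}.
\]
\end{Theorem}

\section{Minimax Rates under Misspecification and Smoothness}\label{sec:smooth}

Let $\X=[0,1]^k$, and fix $\alpha>0$, $\beta\in(0,1]$, $L>0$ and $C_0\ge1$. Let $\cH$ be the set of distributions such that
\[
|\eta(x)-\eta(x')|\le L\|x-x'\|_\infty^\beta\ \text{ for all }x,x',\qquad \Pr(|\eta(X)|\le t)\le C_0t^\alpha\ \text{ for all }t>0.
\]
The marginal distribution is arbitrary and unknown, and nothing links $\eta$ to $\F$. Set
\[
\gamma=\frac k\beta,\qquad\kappa=\max\Big\{2+\frac\gamma2,\ \frac43+\frac{2\gamma}3\Big\},\qquad r=\frac12+\frac{\alpha}{2(\alpha+\kappa)}.
\]

\begin{Theorem}\label{thm:holder}
In the following statements, constants may depend on $\alpha,\beta,k,L,C_0$, and in (b) also on the two classifiers.
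\begin{enumerate}
\item[(a)] For every class of VC dimension at most $d$, the output of Algorithm~\ref{alg:hist} satisfies
\[
\sup_{P\in\cH_n}\E\big[\cE_P(\widehat h)_+\big]\le C\Big(\frac{d\log n}{n}\Big)^{r}.
\]
\item[(b)] Suppose that $\F$ contains two classifiers that disagree on a closed cube with nonempty interior and agree at some point. If $C_0$ is large enough, then for all large $n$ every learner satisfies
\[
\sup_{P\in\cH}\E\,\cE_P(\widehat h)\ge c\,n^{-r}.
\]
\item[(c)] If $\F$ is the class of halfspaces and $C_0$ is large enough, then every learner with values in $\F$ satisfies $\sup_{P\in\cH}\E\,\cE_P(\widehat h)\ge c\,n^{-1/2}$.
\end{enumerate}
\end{Theorem}

The lower bounds use neither the Hellinger neighborhood nor the positive part. Thus $r$ is also the minimax exponent in the ordinary sense.

Let us compare $r$ with the familiar exponents. The value $\kappa=2$ would give the well-specified exponent $(1+\alpha)/(2+\alpha)$, so $\kappa-2$ measures the cost of misspecification. The Bayes risk itself cannot be approached faster than $n^{-(1+\alpha)/(2+\alpha+\gamma)}$ \cite{AT}, which is a fast rate only if $\alpha\beta>k$. One may also add a rate-optimal nonparametric classifier to a finite class $\F$ and apply the aggregation bound of \cite{Lec}. This leads to the formula for $r$ with $2+\gamma$ in place of $\kappa$, which is strictly worse for every $\gamma>0$.

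The form of $\kappa$ has a simple explanation. At signal level $t$, the regression function has about $D=t^{-\gamma}$ free signs. Estimating them takes $D/t^2=t^{-(2+\gamma)}$ observations. Testing whether two distributions on $D$ points are equal or at distance $t$ takes
\[
\max\big\{D^{1/2}t^{-2},\ D^{2/3}t^{-4/3}\big\}=t^{-\kappa}
\]
observations \cite{CDVV}. The second term dominates when $k>4\beta$. In that regime most cells of the critical histogram contain no data.

\begin{framed}
\begin{Algorithm}\label{alg:hist}
The input is a sample of size $n$.
\begin{itemize}
\item On the first part, compute the extreme pair $(f,g)$, and set $G=\{f\ne g\}$.
\item Take a $\mathrm{Poisson}(n/6)$ number of observations from the second part, and return $f$ if there are not enough. For $j=0,\dots,n$, partition $G$ by the dyadic cubes of side $2^{-j}$. Let $h_j$ equal $f$ outside $G$ and the majority label on each cell of the partition. Empty and evenly split cells receive independent fair signs.
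\item Return the member of $\{f,h_0,\dots,h_n\}$ with the smallest empirical risk on the third part.
\end{itemize}
\end{Algorithm}
\end{framed}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proofmain}

In all upper bounds we may assume that $a$ is below a small absolute constant, since otherwise they are trivial. Events of probability $O(1/n)$ contribute $O(1/n)$ to the expected excess risk and can be ignored. We fix $f^*\in\F$ with $\cE(f^*)\le1/n$.

\subsection{The Extreme Pair}

We need two standard facts about the first part of the sample. First, there is an absolute constant $c_0\ge1$ such that, with probability at least $1-1/n$, all $f,g\in\F$ satisfy
\begin{equation}\label{eq:vc}
\big|(R-\widehat R)(f)-(R-\widehat R)(g)\big|+\big|\rho(f,g)-\widehat\rho(f,g)\big|\le c_0\big(a\sqrt{\widehat\rho(f,g)}+a^2\big).
\end{equation}
This is the relative deviation bound of Vapnik and Chervonenkis \cite[Theorem 5.1]{BBL}, applied to the sets $\{(x,y):f(x)\ne y,\ g(x)=y\}$; see also \cite[Appendix A]{BZ}. Second, the local maximal inequality for VC classes \cite[Theorem 3.1]{GK} gives, for $s\in(0,1]$,
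\begin{equation}\label{eq:local}
\E\sup_{f\in\F:\,\rho(f,f^*)\le s}\big|(R-\widehat R)(f)-(R-\widehat R)(f^*)\big|\lesssim\sqrt{\frac{s\,d\log(1/s)}{n}}+\frac{d\log(1/s)}{n}.
\end{equation}

The next lemma is a form of \cite[Lemma 4.4]{BZ}.

\begin{Lemma}\label{lem:pair}
On the event \eqref{eq:vc}, the extreme pair satisfies, with $\rho=\rho(f,g)$,
\[
\max\{\cE(f),\cE(g)\}\lesssim a\sqrt\rho+a^2,\qquad\rho(f,f^*)\lesssim\rho+a^2.
\]
\end{Lemma}

\begin{proof}
Since $R(f^*)-R(f)\le a^2$, inequality \eqref{eq:vc} gives $f^*\in\widehat\F$. Hence $\widehat\rho(f,f^*)\le\widehat\rho(f,g)$. Put $\delta=c_0(a\sqrt{\widehat\rho(f,g)}+a^2)$. As $f$ is an ERM, \eqref{eq:vc} gives $R(f)-R(f^*)\le\delta$. Together with \eqref{eq:almost}, it gives $R(g)-R(f)\le3\delta$. Finally, \eqref{eq:vc} shows that $\rho+a^2$ and $\widehat\rho+a^2$ are within constant factors of each other for every pair.
\end{proof}

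\subsection{From a Test to a Classifier}

This is the main step. The test is an arbitrary function of the sample, and it is only assumed to be valid for i.i.d.\ data.

\begin{Lemma}\label{lem:boost}
Let $T$ be a test on $m$ observations with $\E_{Q^m}T\le1/3$ for every tie $Q$ for $f$ and $g$. There is a procedure that uses $68m^2$ observations and produces $68m$ randomized classifiers with the following property. If $\E_{P^m}T\ge7/12$, then with probability at least $1/2$ one of them satisfies
\[
R_P(h)\le R_P(b)-\frac1{96m}.
\]
\end{Lemma}

\begin{proof}
A \emph{forecast} is a function $u:\X\to(-1,1)$, which gives the label $y$ probability $(1+yu(x))/2$. Its logarithmic loss is
\[
\cL(u)=-\E_P\ln\frac{1+Yu(X)}2\ \ge0.
\]
Call $u$ \emph{tied} if $uf\ge0$ and $ug\ge0$ everywhere. In that case the distribution $Q_u$ with marginal $P_X$ and regression function $u$ is a tie.

\emph{Step 1: improving a tied forecast.} For $\mathbf x\in\X^m$ and $\mathbf y\in\{-1,1\}^m$, define
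\[
U(\mathbf y\mid\mathbf x)=\prod_{i=1}^m\frac{1+y_iu(x_i)}2,\qquad
\bar T(\mathbf x)=\sum_{\mathbf y}U(\mathbf y\mid\mathbf x)\,T(\mathbf x,\mathbf y),
\]
and
\[
V(\mathbf y\mid\mathbf x)=U(\mathbf y\mid\mathbf x)\,\frac{1+T(\mathbf x,\mathbf y)/4}{1+\bar T(\mathbf x)/4}.
\]
Then $V(\cdot\mid\mathbf x)$ is a probability distribution, and computing it requires no knowledge of $P$. Draw a fresh block $(\mathbf X,\mathbf Y)\sim P^m$. We have $\E\bar T(\mathbf X)=\E_{Q_u^m}T\le1/3$. Since $z-z^2/2\le\ln(1+z)\le z$ for $z\ge0$, and $T^2\le T$,
\begin{equation}\label{eq:llr}
\E\ln\frac{V(\mathbf Y\mid\mathbf X)}{U(\mathbf Y\mid\mathbf X)}\ge\Big(\frac14-\frac1{32}\Big)\frac7{12}-\frac1{12}>\frac1{24}.
\end{equation}

Let $v^{(i)}(x)$ be the conditional mean of the $i$-th label under
\[
V(\,\cdot\mid X_1,\dots,X_{i-1},x,X_{i+1},\dots,X_m),
\]
given that the preceding labels are $Y_1,\dots,Y_{i-1}$. The function $v^{(i)}$ does not depend on $(X_i,Y_i)$. By the chain rule,
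\[
V(\mathbf Y\mid\mathbf X)=\prod_{i=1}^m\frac{1+Y_iv^{(i)}(X_i)}2.
\]
The left side of \eqref{eq:llr} therefore equals $\sum_i(\cL(u)-\E\cL(v^{(i)}))$. As $\cL$ is convex, the forecast $v=\frac1m\sum_iv^{(i)}$ satisfies
\begin{equation}\label{eq:drop}
\E\cL(v)\le\cL(u)-\frac1{24m}.
\end{equation}
The conditional probabilities under $V$ are at least $4/5$ of those under $U$. Hence $1+yv\ge\frac45(1+yu)$ for both values of $y$, and every loss below is bounded at each fixed step.

\emph{Step 2: restoring the tie.} Let $\Delta=\{vf<0\}\cup\{vg<0\}$, and set
\[
u'=v\ind_{\Delta^c},\qquad h=b+v\ind_\Delta.
\]
The forecast $u'$ is tied. The function $h$ takes values in $[-1,1]$, because on $\Delta$ either $b=0$, or $b$ and $v$ have opposite signs. Moreover,
\begin{equation}\label{eq:proj}
\cL(u')-\cL(v)=\E_P\big[\ind_\Delta\ln(1+Yv)\big]\le\E_P\big[Yv\ind_\Delta\big]=2\big(R(b)-R(h)\big).
\end{equation}

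\emph{Step 3: iteration.} Start from $u_1=0$. At step $j$, apply Steps 1 and 2 to $u_j$ with a fresh block. This gives $v_j$, $h_j$ and the next forecast $u_{j+1}$. Let $\tau$ be the first $j$ with $R(b)-R(h_j)\ge1/(96m)$, and put $\ell_j=\E[\cL(u_j)\ind_{\tau\ge j}]$. The event $\{\tau\ge j\}$ is determined by the first $j-1$ blocks. Using \eqref{eq:proj} and $\cL\ge0$, and then \eqref{eq:drop}, we obtain
\[
\ell_{j+1}\le\E\Big[\Big(\cL(v_j)+\frac1{48m}\Big)\ind_{\tau\ge j}\Big]\le\ell_j-\frac{\Pr(\tau\ge j)}{48m}.
\]
Since $\ell_1=\ln2$ and $\ell_j\ge0$, summing over $j$ gives $\E\tau\le48m\ln2<34m$. By Markov's inequality, $\tau\le68m$ with probability at least $1/2$. The procedure returns $h_1,\dots,h_{68m}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Replacing $\mu$ by $\max\{\mu,a^2\}$ does not increase $m(\mu)$ and changes the bound by at most a constant factor. So assume $\mu\ge a^2$, and write $m=m(\mu)$. Let the data come from $P$, where $H(P,P_0)\le n^{-1/2}$ and $P_0\in\cP$. The condition on $n$ ensures that the second part of the sample is large enough for all runs.

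The list has at most $n^2$ members. By Hoeffding's inequality, for a suitable $C_1$, with probability at least $1-1/n$ the output satisfies
\begin{equation}\label{eq:valid}
R(\widehat h)\le\min\Big\{R(f),\ \min_{h\text{ in the list}}R(h)+Ca\Big\}.
\end{equation}
We work on the events \eqref{eq:vc} and \eqref{eq:valid}, and write $\rho=\rho_P(f,g)$.

Suppose first that $\rho\ge4\mu$. By \eqref{eq:hell}, $\rho_{P_0}(f,g)\ge(2\sqrt\mu-n^{-1/2})^2\ge\mu$. Therefore
\[
\E_{P^m}T_{f,g}\ge\frac23-\sqrt{\frac mn}\ge\frac7{12}.
\]
By Lemma~\ref{lem:boost}, with probability at least $1-1/n$ some run produces $h$ with $R(h)\le R(b)-1/(96m)$. The average of the $n$ thresholded versions of $h$ is uniformly within $1/n$ of $h$, so one of them has risk at most $R(h)+1/n$. Lemma~\ref{lem:pair} gives $\cE(b)\lesssim a$. Hence $\cE(\widehat h)\le Ca-1/(96m)$, which is nonpositive by the condition on $n$.

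Suppose now that $\rho<4\mu$. Then $\rho(f,f^*)\le C\mu$ by Lemma~\ref{lem:pair}. Since $f$ is an ERM and $R(\widehat h)\le R(f)$, the excess risk is at most $1/n$ plus the supremum in \eqref{eq:local} with $s=\min\{C\mu,1\}$. Taking expectations completes the proof.
\end{proof}

\subsection{From a Learner to a Test}

\begin{Lemma}\label{lem:tilt}
Fix $f,g$ and $P$, and let $\rho=\rho_P(f,g)$. Suppose that a learner using $n$ observations satisfies
\[
\E\big(R_Q(\widehat h)-\min\{R_Q(f),R_Q(g)\}\big)_+\le\varepsilon\qquad\text{whenever }H(Q,P)\le\frac1{4\sqrt n}.
\]
Suppose also that we are given an integer $K\ge1$ and a number $\widehat\rho\ge1/(2n)$ with $\rho/2\le\widehat\rho\le2\rho$. Then we can construct a randomized classifier $h$ such that, with probability at least $1-e^{-K/32}$,
\[
R_P(b)-R_P(h)\ge\frac1{128}\sqrt{\frac\rho n}-\zeta,
\]
where $\zeta\ge0$ is a random variable with $\E\zeta\le\varepsilon$. The construction draws from $P$ until $2Kn$ observations have been accepted, and it accepts each draw with probability at least $1/2$.
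\end{Lemma}

\begin{proof}
Let $w=(f-g)/2$ and $f_\sigma=b+\sigma w$ for $\sigma=\pm1$, so that $f_+=f$ and $f_-=g$. Put $\lambda=1/(8\sqrt{2n\widehat\rho})$. Then $\lambda\le1/8$ and $1/16\le\lambda\sqrt{n\rho}\le1/8$. Define
\[
dP_\sigma=\frac{1+\sigma\lambda\,y\,w(x)}{Z_\sigma}\,dP,\qquad Z_\sigma=1+\sigma\lambda\,\E_P[Yw].
\]
We sample from $P_\sigma$ by accepting a draw from $P$ with probability $(1+\sigma\lambda yw(x))/(1+\lambda)$.

The function $\varphi=\sqrt{1+\sigma\lambda yw}$ satisfies $\|\varphi-1\|_{L_2(P)}\le\lambda\sqrt\rho$, and normalizing $\varphi$ at most doubles this distance. Hence $H(P_\sigma,P)\le1/(4\sqrt n)$, and $\TV(P_+^n,P_-^n)\le1/2$.

Run the learner on $n$ observations from $P_\sigma$, and call its output $h_\sigma$. Since $wf_\sigma=\sigma\ind_{f\ne g}$,
\begin{align*}
2Z_\sigma\big(R_{P_\sigma}(h_\sigma)-R_{P_\sigma}(f_\sigma)\big)&=\E_P\big[(Y+\sigma\lambda w)(f_\sigma-h_\sigma)\big]\\
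&=\E_P[Y(b-h_\sigma)]+\sigma\E_P[Yw]+\lambda\big(\rho-\sigma\E_P[wh_\sigma]\big).
\end{align*}
Sum over $\sigma$ and divide by four. For $h=(h_++h_-)/2$, this gives
\begin{equation}\label{eq:identity}
R_P(b)-R_P(h)=\frac\lambda2\,\xi-\sum_\sigma\frac{Z_\sigma}2\big(R_{P_\sigma}(h_\sigma)-R_{P_\sigma}(f_\sigma)\big),
\end{equation}
where $\xi=\rho-\frac12\E_P[w(h_+-h_-)]$.

The statistic $\E_P[w\widehat h]$ lies in $[-\rho,\rho]$. Thus $\xi\in[0,2\rho]$, and
\[
\E\xi\ge\rho\big(1-\TV(P_+^n,P_-^n)\big)\ge\rho/2.
\]
Since $Z_++Z_-=2$, the positive part of the sum in \eqref{eq:identity} has mean at most $\varepsilon$.

Now average $K$ independent copies of $h$, and let $\zeta$ be the average of the corresponding positive parts. By Hoeffding's inequality, the average of the copies of $\xi$ is at least $\rho/4$ with probability at least $1-e^{-K/32}$. Finally, $\lambda\rho/8\ge\sqrt{\rho/n}/128$.
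\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Take a learner with $\E[\cE_P(\widehat h)_+]\le\varepsilon=2c\sqrt{\mu/n}$ for all $P\in\cP_n$. It satisfies the hypothesis of Lemma~\ref{lem:tilt} for all $P\in\cP$ and $f,g\in\F$. Given $f$ and $g$, the test proceeds as follows.
\begin{enumerate}
\item Compute $\widehat\rho(f,g)$ from $\lceil C/\mu\rceil$ observations. Output $0$ if it is below $\mu/2$.
\item Run the construction of Lemma~\ref{lem:tilt} with $K=200$. Output $0$ if it needs more than $Cn$ draws.
\item On $\lceil Cn/\mu\rceil$ fresh observations, output $1$ if $\widehat R(b)-\widehat R(h)\ge\sqrt{\mu/n}/512$, and $0$ otherwise.
\end{enumerate}
Under a tie, $R(b)\le R(h)$ for every $h$. By Hoeffding's inequality, the test then outputs $1$ with probability at most $1/10$ if $C$ is large.

Now let $P\in\cP$ with $\rho\ge\mu$. Consider four events: $\widehat\rho\in[\rho/2,2\rho]$; the draws suffice; the conclusion of Lemma~\ref{lem:tilt} holds; and $\zeta\le\sqrt{\mu/n}/256$. For $C$ large and $c$ small, Chernoff's and Markov's inequalities show that all four occur with probability at least $9/10$. In that case $R(b)-R(h)\ge\sqrt{\mu/n}/256$, and the last step outputs $1$ with probability at least $9/10$. The test uses $O(n/\mu)$ observations.
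\end{proof}

\begin{Remark}\label{rem:plain}
Suppose that only $\E\,\cE_P(\widehat h)\le\varepsilon$ is known, without the positive part. Then \eqref{eq:identity} still gives $\E[R(b)-R(h)]\ge\lambda\rho/4-\varepsilon$. Taking $K$ of order $n/\mu$ and applying Hoeffding's inequality directly to $R(b)-R(h)$ proves (b) with $Cn^2/\mu$ in place of $Cn/\mu$. Hence Corollary~\ref{cor:main} also holds for the ordinary expected excess risk, with $o(\cdot)$ and $O(\cdot)$ read as upper bounds.
\end{Remark}

\section{Remaining Proofs}\label{sec:rest}

\subsection{Proofs of Corollaries~\ref{cor:main} and~\ref{cor:explicit}}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
If $m(\mu)<\infty$, part (a) of Theorem~\ref{thm:main} gives $\limsup_n\sqrt n\,M_n\lesssim\sqrt{\mu d\log(1/\mu)}$, which tends to zero with $\mu$. If $m(\mu)=\infty$ for some $\mu$, part (b) gives $M_n>c\sqrt{\mu/n}$ for all $n\ge1/\mu$, and ERM gives the matching upper bound.

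If $m(\mu)=O(\mu^{-s})$, where we may take $s\ge1$, apply part (a) with $\mu=n^{-1/(3s)}$. Conversely, if $M_n=O(n^{-1/2-\epsilon})$, apply part (b) with $n$ a large multiple of $\mu^{-1/(2\epsilon)}+\mu^{-1}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:explicit}]
Let $P\in\cP$ and $\rho=\rho(f,g)>0$. Setting $\eta$ to zero on $\Delta=\{\eta f<0\}\cup\{\eta g<0\}$ produces a tie $Q$. Since $\eta b\le0$ on $\Delta$,
\[
\TV(P,Q)=\tfrac12\E\big[|\eta|\ind_\Delta\big]\le\tfrac12\E\big[|\eta|-\eta b\big]=R(b)-R^*.
\]
A test with $m(\rho)$ observations separates $P$ from $Q$, so $m(\rho)(R(b)-R^*)\ge1/3$. By Corollary~\ref{cor:main}, a fast rate therefore implies \eqref{eq:pairmargin}.

Conversely, if \eqref{eq:pairmargin} holds and $\rho\ge\mu$, then $R(b)-R^*\ge c_1\mu^s/2$. By Markov's inequality, with polynomially many observations the given learner beats $b$ by $c_1\mu^s/4$ with probability at least $9/10$. This can be checked on $O(\mu^{-2s})$ fresh observations, and it never happens under a tie. Hence $m(\mu)$ is polynomial in $1/\mu$.
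\end{proof}

\subsection{Proof of Theorem~\ref{thm:pairs}}

The first inequality holds because $\{f,g\}\subseteq\F$. For the second, fix $\varepsilon>\sup_{f,g}M_{n'}(\{f,g\},\cP)$ and $P\in\cP_n$. Note that $a^2/c\le1/n'\le2a^2/c$. Compute the extreme pair and $\widehat\rho=\widehat\rho(f,g)$, and work on the event \eqref{eq:vc}.

If $\widehat\rho<1/n'$, return $f$. Its excess risk is $O(a^2)$ by Lemma~\ref{lem:pair}.

Otherwise $\widehat\rho\ge a^2/c$. For small $c$, inequality \eqref{eq:vc} gives $\rho/2\le\widehat\rho\le2\rho$, and Lemma~\ref{lem:pair} gives
\[
\cE(b)\le Ca\sqrt\rho\le C\sqrt c\,\sqrt{\frac\rho{n'}}\le\frac1{128}\sqrt{\frac\rho{n'}}.
\]
Every distribution within Hellinger distance $1/(4\sqrt{n'})$ of $P$ belongs to $\cP_{n'}$. We can therefore apply Lemma~\ref{lem:tilt} with sample size $n'$, with $K=\lceil32\log n\rceil$, and with a learner for $\{f,g\}$ whose guarantee is $\varepsilon$. For small $c$ we have $2Kn'\le n/18$, so the rest of the sample suffices except with probability $e^{-\Omega(n)}$. We return the resulting $h$. Outside an event of probability $O(1/n)$, it satisfies $\cE(h)\le\zeta$, and $\E\zeta\le\varepsilon$. \qed

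\subsection{Proof of Theorem~\ref{thm:holder}(a)}

We first bound the advantage of a histogram over a coin. The following lemma uses no smoothness, and its constants are absolute.

\begin{Lemma}\label{lem:hist}
Let $G=\{f\ne g\}$ have mass $\rho>0$, and partition it into cells $G_1,\dots,G_D$. Put $s_i=\E[Y\ind_{G_i}(X)]$ and $S=\sum_i|s_i|$. Let $h$ be the majority rule of Algorithm~\ref{alg:hist} for this partition, based on $\mathrm{Poisson}(n/6)$ observations. Then, with probability at least $1-1/n$,
\[
R(b)-R(h)\ge c\min\Big\{S,\ \frac{nS^2}{D},\ S^2\sqrt{\frac n{\rho D}}\Big\}-C\sqrt{\frac{\rho\log n}{n}}.
\]
\end{Lemma}

\begin{proof}
We may ignore cells with $s_i=0$. Let $q_i=\Pr(X\in G_i)$. Let $\xi_i=1$ if $h=\sign s_i$ on $G_i$, and $\xi_i=-1$ otherwise. Then
\[
2(R(b)-R(h))=\sum_i|s_i|\xi_i,
\]
and the $\xi_i$ are independent because the sample size is Poisson.

\emph{The mean.} The majority of $j\ge1$ independent signs with mean $\theta\ge0$ has mean at least $c\min\{1,\theta\sqrt j\}$. Indeed, for $j=2l+1$ the derivative of this mean in $\theta$ is $j\binom{2l}l4^{-l}(1-\theta^2)^l$. It is nonnegative, and it is at least $c\sqrt j$ for $\theta\le j^{-1/2}$. For even $j$ the mean is the same as for $j-1$.

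A Poisson variable with mean $\lambda$ is at least $\max\{1,\lambda/2\}$ with probability at least $c\min\{1,\lambda\}$. Taking $\theta=|s_i|/q_i$ and $\lambda=nq_i/6$, we get
\[
\E\xi_i\gtrsim\min\big\{1,\ n|s_i|,\ |s_i|\sqrt{n/q_i}\big\}.
\]
The cells with $|s_i|<S/(4D)$ or $|s_i|<Sq_i/(4\rho)$ contribute at most $S/2$ to $S$. All other cells satisfy $|s_i|\ge S/(4D)$ and $s_i^2/q_i\ge S^2/(16\rho D)$. Summing over them gives the first term of the bound.

\emph{The deviation.} The numbers of correct and incorrect votes in $G_i$ are independent Poisson variables with means $\lambda_\pm=n(q_i\pm|s_i|)/12$. By Chernoff's bound,
\[
\Pr(\xi_i=-1)\le\exp\Big(-\big(\sqrt{\lambda_+}-\sqrt{\lambda_-}\big)^2\Big)\le\exp\Big(-\frac{ns_i^2}{12q_i}\Big).
\]
The variable $W_i=|s_i|(1-\xi_i)$ takes only the values $0$ and $2|s_i|$. Hence $\Pr(W_i>z)\le\exp(-nz^2/(48q_i))$ for all $z\ge0$. It follows that $\sum_i(W_i-\E W_i)$ is sub-Gaussian with variance proxy $O(\sum_iq_i/n)=O(\rho/n)$, which gives the second term.
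\end{proof}

From now on, constants may depend on $\alpha,\beta,k,L,C_0$. Let the data come from $P$, where $H(P,P_0)\le n^{-1/2}$ and $P_0\in\cH$. Let $\eta$ be the regression function of $P_0$, and let $\rho=P(G)$.

All candidates agree outside $G$. By Bernstein's inequality, the selection step therefore costs $O(a\sqrt\rho+a^2)$. Together with Lemma~\ref{lem:pair}, this shows that with probability $1-O(1/n)$,
\begin{equation}\label{eq:oracle}
\cE(\widehat h)\le C\big(a\sqrt\rho+a^2\big)-\max_j\big(R(b)-R(h_j)\big)_+.
\end{equation}
Put $\rho_0=a^{2\alpha/(\alpha+\kappa)}\ge a^2$, and let $K_0\ge4$ be a large constant. If $\rho\le K_0\rho_0$, then \eqref{eq:oracle} gives $\cE(\widehat h)\le Ca\sqrt{\rho_0}=Ca^{2r}$, as required. We show that $\cE(\widehat h)\le0$ with high probability when $\rho>K_0\rho_0$.

In this case $\rho/4\le P_0(G)\le4\rho$ by \eqref{eq:hell}. Set
\[
t=\Big(\frac{P_0(G)}{2C_0}\Big)^{1/\alpha}\le1,\qquad N=\frac\rho{a^2}\le n\rho.
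\]
Since $t$ is of order $\rho^{1/\alpha}$, the assumption on $\rho$ gives
\begin{equation}\label{eq:N}
Nt^\kappa\ge cK_0.
\end{equation}
The margin condition gives $P_0(|\eta|\le t)\le P_0(G)/2$, and so $\int_G|\eta|\,dP_0\ge tP_0(G)/2$.

Let $j\ge0$ be the smallest integer with $L2^{-j\beta}\le t/4$. Then $j\le C\log n$, which is at most $n$ for large $n$. Smaller $n$ are covered by the constant in the theorem. The partition at level $j$ has $D\le Ct^{-\gamma}$ cells, and $\eta$ varies by at most $t/4$ on each of them. Therefore
\[
\sum_i\Big|\int_{G_i}\eta\,dP_0\Big|\ge\int_G|\eta|\,dP_0-\frac t4P_0(G)\ge\frac{t\rho}{16}.
\]
By \eqref{eq:hell}, the corresponding sum under $P$ satisfies $S\ge t\rho/16-3\sqrt{\rho/n}$. Since $\kappa\ge2$, \eqref{eq:N} shows that $S\ge t\rho/32$ when $K_0$ is large.

Now apply Lemma~\ref{lem:hist} and use $n\ge a^{-2}$. With probability $1-O(1/n)$,
\[
\frac{R(b)-R(h_j)}{a\sqrt\rho}\ge c\min\big\{N^{1/2}t,\ N^{3/2}t^{2+\gamma},\ Nt^{2+\gamma/2}\big\}-C.
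\]
By the definition of $\kappa$, the three terms are at least $(Nt^\kappa)^{1/2}$, $(Nt^\kappa)^{3/2}$ and $Nt^\kappa$, respectively. In view of \eqref{eq:N}, the right side exceeds any given constant once $K_0$ is large. As $a^2\le a\sqrt\rho$, inequality \eqref{eq:oracle} gives $\cE(\widehat h)\le0$. \qed

\subsection{Proof of Theorem~\ref{thm:holder}(b)}

Let $f_+,f_-\in\F$ disagree on the closed cube $B$ and agree at $x_0$. Put
\[
t_0=\min\{1,\ L\operatorname{dist}(x_0,B)^\beta/2\},
\]
and assume $C_0\ge t_0^{-\alpha}$.

\emph{The distributions.} For a small $t<t_0$, choose $D\ge c_1t^{-\gamma}$ points $x_1,\dots,x_D\in B$ at mutual distance at least $(2t/L)^{1/\beta}$. Let $\mu=t^\alpha$ and $N=n\mu$. The marginal gives mass $\mu/D$ to each of these points and mass $1-\mu$ to $x_0$. For $s\in\{-1,1\}^D$, set
\[
\eta(x_i)=t\,s_if_+(x_i)\quad(1\le i\le D),\qquad\eta(x_0)=t_0f_+(x_0).
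\]
These values satisfy the H\"older condition. By McShane's extension theorem and truncation, they extend to a $[-1,1]$-valued H\"older function on $[0,1]^k$. The margin condition holds by the choice of $\mu$ and $C_0$. So all these distributions belong to $\cH$.

We fix $t$ by the equation $N=c_2t^{-\kappa}$, where $c_2$ is a small constant. Then $t=(c_2/n)^{1/(\alpha+\kappa)}$. Let $\theta=1/(8t\sqrt N)$. Since $\kappa>2$, we have $\theta\le1$ for large $n$. Draw a fair sign $\sigma$, and given $\sigma$ draw the $s_i$ independently with mean $\sigma\theta$.

Both $f_+$ and $f_-$ are optimal at $x_0$. Comparing any learner with $f_\sigma$ and using the symmetry among $x_1,\dots,x_D$, we obtain
\begin{equation}\label{eq:bayes}
\E\,\cE(\widehat h)\ge\frac{\mu t}2\Big(\theta-\E\big|\E[s_1\mid\text{data}]\big|\Big).
\end{equation}

\emph{The posterior mean.} Condition on the inputs, which are independent of $(\sigma,s)$. Let $n_i$ be the number of observations at $x_i$. Let $A_\pm^i$ be the law of the labels at $x_i$ given $s_i=\pm1$. Then $H^2(A_+^i,A_-^i)\le2n_it^2$. Let $B_\pm$ be the joint law of the labels at $x_2,\dots,x_D$ given $\sigma=\pm1$. A bar denotes the average of the two laws in a pair.

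The conditional expectation of $|\E[s_1\mid\text{data}]|$ is the $\ell_1$ norm of the signed measure
\[
\frac12\sum_{\sigma,s_1}s_1\,\frac{1+\sigma\theta s_1}2\,A_{s_1}^1\otimes B_\sigma
=\frac{A_+^1-A_-^1}2\otimes\bar B+\theta\,\bar A^1\otimes\frac{B_+-B_-}2.
\]
It is therefore at most $t\sqrt{2n_1}+\theta\,\TV(B_+,B_-)$.

The law $B_\pm$ is the product over $i\ge2$ of the laws $(1\pm\theta z_i)\bar A^i$, where $z_i=(A_+^i-A_-^i)/(A_+^i+A_-^i)$. The squared Hellinger distance between the $i$-th factors is
\[
2\,\E_{\bar A^i}\Big[1-\sqrt{1-\theta^2z_i^2}\Big]\le2\theta^2\,\E_{\bar A^i}z_i^2\le2\theta^2H^2(A_+^i,A_-^i)\le4\theta^2t^2n_i.
\]
Averaging over the inputs gives $\E\,\TV(B_+,B_-)\le2\theta t\sqrt N=1/4$.

Since $n_1$ is an integer with mean $N/D$, we have $\E\sqrt{n_1}\le\min\{N/D,\sqrt{N/D}\}$. Hence
\[
\frac{t\,\E\sqrt{2n_1}}{\theta}\le8\sqrt2\,\min\Big\{\frac{N^{3/2}t^2}{D},\ \frac{Nt^2}{\sqrt D}\Big\}.
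\]
If $\kappa=4/3+2\gamma/3$, the first term of the minimum is at most $c_2^{3/2}/c_1$. If $\kappa=2+\gamma/2$, the second is at most $c_2/\sqrt{c_1}$. For small $c_2$ the right side is thus at most $1/4$.

We conclude that $\E|\E[s_1\mid\text{data}]|\le\theta/2$. By \eqref{eq:bayes},
\[
\E\,\cE(\widehat h)\ge\frac{\mu t\theta}4=\frac1{32}\sqrt{\frac\mu n}\ge c\,n^{-r}.
\]
\qed

\subsection{Proof of Theorem~\ref{thm:holder}(c)}

Let $t_0=\min\{1,L/4\}$, and assume $C_0\ge t_0^{-\alpha}$. At the collinear points $0$, $e_1/2$, $e_1$, let $\eta$ take the values $t_0,-t_0,t_0$. Let $P_\pm$ give these points the masses $1/4\pm\lambda$, $1/2$, $1/4\mp\lambda$, where $\lambda=1/(8\sqrt n)$. Both distributions belong to $\cH$. Also $H^2(P_+,P_-)\le16\lambda^2$, so $\TV(P_+^n,P_-^n)\le1/2$.

Every halfspace differs from the Bayes rule at one of the three points at least. The best halfspace differs from it only at the lighter endpoint. Hence $\cE_{P_+}(f)+\cE_{P_-}(f)\ge2\lambda t_0$ for every halfspace $f$. Le Cam's two-point argument gives the lower bound $\lambda t_0/2$. \qed

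\section{Related Work}\label{sec:related}

\paragraph{Misspecified classification.}
The closest work is that of Bousquet and Zhivotovskiy \cite{BZ}. They identified distant almost minimizers as the source of slow rates, and they used a majority vote on the set where two of them disagree. They also proposed Tsybakov's condition under misspecification as a direction for further study. A third classifier trained on a disagreement region appears again in \cite{HLZ}. For deterministic labels and finite diameter $K$, Ben-David, Hanneke, Mansouri and Shaeiri \cite{BHMS} recently used memorization to reduce the dependence on the diameter to $K^{1/3}$, and showed that this is tight up to logarithms. The regime $k>4\beta$ of Theorem~\ref{thm:holder} relies on a similar effect of sparsely occupied cells. Assuming one class for the labels while competing with another is the subject of comparative learning \cite{HP}. Hanneke and Moran \cite{HM} characterize when the rate $o(n^{-1/2})$ is achievable for each fixed distribution, whereas our rates are uniform over the model.

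\paragraph{Necessary conditions.}
Multiple risk minimizers within a class are a well-known obstacle for proper learners \cite{LBW,Men}. Their relation to the Bernstein and central conditions is studied in \cite{vE}. Corollary~\ref{cor:main} identifies the corresponding obstacle for unrestricted learners. The two classifiers must be optimal among \emph{all} classifiers, but it is enough that the data cannot refute this.

\paragraph{Testing and prediction.}
The construction of estimators from tests goes back to Le Cam \cite{LC}, and the construction of predictors from distinguishers to Yao \cite{Yao}. Vadhan \cite{Vad} and Kothari and Livni \cite{KL} showed that efficient learning is equivalent to distinguishing structured labels from pure noise. Lemma~\ref{lem:boost} belongs to this line of ideas. Updating a forecast until a distinguisher accepts it is also the method of \cite{VZ,DKRRY}. Our null hypothesis is composite, with a one-sided constraint outside the disagreement set, and the classifier comes from the projection step \eqref{eq:proj}. Gerber, Han and Polyanskiy \cite{GHP} showed that barely accurate classifiers give nearly minimax tests. Lemma~\ref{lem:hist} is a calculation of the same kind.

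\paragraph{What remains open.}
The function $m(\mu)$ decides whether the rate is fast, but Theorem~\ref{thm:main} only brackets its exponent. Theorem~\ref{thm:holder} leaves a logarithmic gap, and we do not know the exact exponent for $\beta>1$. Our algorithms optimize over $\F$, and we make no claim about their running time.

\end{document}
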